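# Fair Classification with Trusted Features and Labels: The Exact Accuracy Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fair classification when an adversary can change the protected attributes of an $\eta$-fraction of the training samples, but cannot touch their features or labels. Celis, Mehrotra, and Vishnoi introduced this $\eta$-Hamming model and gave a nearly fair learner with error $\mathrm{OPT}+2\eta$. Their bound also holds when the adversary can replace whole samples. We ask whether trusted features and labels permit better accuracy, and by how much.

For a binary attribute and $a,b\in[1,2]$, we show that a nearly fair randomized classifier with error $a\cdot\mathrm{OPT}+b\eta$ can be learned if and only if $(a+b+1)^2\le 8ab$. For linear metrics, the earlier fairness guarantee is retained. When whole samples can be replaced, the exact condition is stricter: $b\ge 3/2$ and $b^2\le 4a(b-1)$. An attribute with $p$ values lies between these cases: when $\mathrm{OPT}=0$, its optimal error is $\big(\frac32-\frac1{2p}+O(p^{-3/2})\big)\eta$. For deterministic classifiers, a binary attribute, and $\mathrm{OPT}=0$, the optimal error is $4\eta/3$.

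## 1 Introduction

Protected attributes are often the least reliable part of a dataset. Features and outcomes may come from administrative records, while race or gender is self-reported or imputed later. The resulting errors can be strategic or correlated.

Celis, Mehrotra, and Vishnoi [5] capture this with the *$\eta$-Hamming model*, in which an adversary inspects the training set and rewrites the protected attribute in an $\eta$-fraction of it. Let $\mathrm{OPT}$ be the error of the best fair classifier in a hypothesis class. They learn a nearly fair classifier with error $\mathrm{OPT}+2\eta$, and show that error $\eta$ is unavoidable even when $\mathrm{OPT}=0$.

Their upper bound never uses that features and labels are intact. As they observe, it also holds in the Nasty Sample Noise model [4], where the adversary replaces whole samples. This raises a question: *is an adversary confined to the protected attribute any weaker than one who can change everything?* For classifiers that ignore the attribute, the Hamming adversary does not affect the empirical error at all. We consider general hypothesis classes, which, as in [5], may use it.

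**Our contributions.** We determine which guarantees of the form $a\cdot\mathrm{OPT}+b\eta$ are possible.

- For a binary attribute, the optimal pairs $(a,b)$ form an arc of a hyperbola (Theorem 4.1). The guarantee $(1,2)$ of [5] is one endpoint, and $(2,1)$ is the other. Given a bound $\mathrm{OPT}\le o$, the optimal error is the larger root $E$ of $(E-o)(E-\eta)=2o\eta$ (Corollary 4.2).
- For the Nasty Sample Noise model we also find the exact region, and it is strictly smaller (Theorem 4.3).
- For every finite number $p$ of attribute values, the Hamming adversary is strictly weaker than the Nasty one. When $\mathrm{OPT}=0$, the gap in the optimal error is $(1+o(1))\eta/(2p)$ (Theorem 4.4).
- Deterministic classifiers benefit too. For a binary attribute and $\mathrm{OPT}=0$, their optimal error is $4\eta/3$ (Theorem 4.5), compared with $2\eta$ under Nasty Sample Noise [4].

**Techniques.** We hedge among the classifiers that could be fair and optimal given the perturbed data. A distribution over these candidates induces, at each feature $x$, a distribution over *patterns* $(f(x,1),\dots,f(x,p))$. Since the adversary cannot change $x$ or the label, the problem reduces to a finite game about these patterns. Strategies for one player yield learners, and strategies for the other yield impossibility results (Theorem 4.8). We solve the game for $p=2$ and in the limit $p\to\infty$. The solution for $p=2$ can be kept within distance $4\eta$ of a mixture of candidates, which preserves fairness.

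## 2 Related Work

The model, Assumption 1, and the idea of restricting to classifiers whose fairness is stable under perturbations come from [5]. Konstantinov and Lampert [10] obtain order-optimal bounds for fair learning under malicious noise. Blum et al. [3] and Agarwal et al. [1] show that randomized fair classifiers are more robust to malicious noise than deterministic ones.

Without fairness constraints, Bshouty, Eiron, and Kushilevitz [4] show that $2\eta$ is the optimal error of deterministic classifiers under Nasty Sample Noise. Cesa-Bianchi et al. [6] show that randomized hypotheses help against malicious noise.

The closest work is that of Blanc [2], who treats clean data labeled by a member of the class. He shows that randomized hypotheses have optimal error $3\eta/2$ under nasty noise, and $\eta$ if only labels are corrupted or the feature distribution is known; see also [9]. We borrow his approach of combining the minimax theorem with a pointwise transformation of a distribution over hypotheses. The threshold $3/2$ in Theorem 4.3 is his, and the case $o=0$ of Corollary 4.2 parallels his result for label noise. To our knowledge, the two trade-off curves, their compatibility with fairness, the dependence on $p$, and the constant $4/3$ are new.

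Our impossibility results use the method of induced distributions [8], applied to many independent copies of a small instance as in Assouad's method.

## 3 Model

Let $\mathcal D$ be a distribution over samples $(X,Y,Z)\in\mathcal X\times\{0,1\}\times[p]$, where $p\geq 2$ and $\mathcal X$ is a Borel subset of a Euclidean space. Let $\mathcal F\subseteq\{0,1\}^{\mathcal X\times[p]}$ have VC dimension $d<\infty$ and satisfy the usual measurability conditions.

A *randomized classifier* is a function $h:\mathcal X\times[p]\to[0,1]$ that gives the probability of predicting $1$. Its error is $\mathrm{Err}_{\mathcal D}(h)=\mathbb E|h(X,Z)-Y|$. A sample in a subscript stands for its empirical distribution.

**Definition 3.1 (Fairness metrics [5]).** Let $\mathcal E,\mathcal E'$ be events determined by the prediction and the label. For $\ell\in[p]$, let
$$\lambda_\ell(h)=\Pr[\mathcal E,\mathcal E',Z=\ell],\qquad \gamma_\ell(h)=\Pr[\mathcal E',Z=\ell],\qquad q_\ell(h)=\lambda_\ell(h)/\gamma_\ell(h).$$
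The fairness of $h$ is $\Omega_{\mathcal D}(h)=\min_\ell q_\ell(h)/\max_\ell q_\ell(h)$, taken to be $0$ if undefined. The metric is *linear* if $\mathcal E'$ does not depend on the prediction.

Statistical rate and false-positive rate are linear, while false-discovery rate is not. Fix $\tau\in(0,1]$. Let $f^\star$ minimize $\mathrm{Err}_{\mathcal D}$ over $f\in\mathcal F$ with $\Omega_{\mathcal D}(f)\ge\tau$, and let $\mathrm{OPT}=\mathrm{Err}_{\mathcal D}(f^\star)$.

**Assumption 1 ([5]).** For a known $\lambda>0$, some minimizer $f^\star$ has $\lambda_\ell(f^\star)\ge\lambda$ for all $\ell$.

**Perturbation models.** The adversary sees a set $S$ of $N$ independent samples from $\mathcal D$, changes at most $\eta N$ of them, and gives the result $\widehat S$ to the learner. The rate $\eta>0$ is known. In the *Hamming model* only $Z$ can be changed. In the *Nasty model* the whole sample can be changed.

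**Definition 3.2 (Attainable pairs).** A pair $(a,b)$ is *attainable* in a model if there is a constant $C=C(a,b)$ with the following property. For every $\mathcal F$, metric, $\tau,\lambda,\eta$, and $\Delta,\delta\in(0,1)$, there is a learner that, for all large enough $N$, all $\mathcal D$ satisfying Assumption 1, and all adversaries, outputs with probability at least $1-\delta$ a randomized classifier $h$ with
$$\mathrm{Err}_{\mathcal D}(h)\le a\cdot\mathrm{OPT}+b\eta+\Delta\qquad\text{and}\qquad \Omega_{\mathcal D}(h)\ge\tau-C\eta/\lambda-\Delta .$$

By [5, Theorem 4.3] and its extension there, $(1,2)$ is attainable in both models, with fairness violation $8\eta\tau/(\lambda-2\eta)+\Delta$. We consider $(a,b)\in[1,2]^2$ throughout.

## 4 Theoretical Results

### 4.1 A Binary Protected Attribute

**Theorem 4.1 (Main result).** *In the Hamming model with $p=2$, the pair $(a,b)$ is attainable if and only if*
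$$(a+b+1)^2\le 8ab. \tag{1}$$
*When (1) holds, $N=\mathrm{poly}(d,1/\lambda,1/\Delta,\log(1/\delta))$ samples suffice. If, in addition, the metric is linear and $\eta<\lambda$, the learner can guarantee*
$$\Omega_{\mathcal D}(h)\ge\tau-\frac{8\eta\tau}{\lambda-\eta}-\Delta. \tag{2}$$

Condition (1) is symmetric in $a$ and $b$, although $\mathrm{OPT}$ and $\eta$ play different roles. Its boundary passes through $(1,2)$, through $(2,1)$, and through $a=b=(1+\sqrt2)/2\approx1.21$. The bound (2) is at least as strong as the fairness guarantee of [5].

**Corollary 4.2 (Optimal error).** *Suppose $p=2$, the learner is promised that $\mathrm{OPT}\le o$, and*
$$E(o,\eta):=\tfrac12\Big(o+\eta+\sqrt{o^2+6o\eta+\eta^2}\Big)\le\tfrac12 .$$
*For every $\Delta>0$, error $E(o,\eta)+\Delta$ can be guaranteed in the Hamming model, together with the fairness guarantees of Theorem 4.1. No error smaller than $E(o,\eta)$ can be guaranteed for all classes of finite VC dimension.*

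Thus the optimal excess error moves from $\eta$ towards $2\eta$ as $o/\eta$ grows. The lower and upper bounds of [5] are its two limiting values.

### 4.2 Non-Binary Attributes and the Nasty Model

**Theorem 4.3 (Frontier of the Nasty model).** *The following are equivalent.*

1. *$b\ge3/2$ and $b^2\le4a(b-1)$.*
2. *$(a,b)$ is attainable in the Nasty model, for any given $p\ge2$.*
3. *$(a,b)$ is attainable in the Hamming model for all $p\ge2$.*

For example, error $\frac98\mathrm{OPT}+\frac32\eta$ is possible in the Nasty model, and neither coefficient can be lowered while keeping the other.

**Theorem 4.4 (Dependence on the number of groups).** *Let $b_p$ be the infimum of those $b$ for which $(2,b)$ is attainable in the Hamming model with $p$ values. Then $b_2=1$, $b_p\ge15/14$ for $p\ge3$, and*
$$\frac32-\frac1{2p}-O(p^{-3/2})\ \le\ b_p\ \le\ \frac32-\frac1{2p+8}.$$
*The lower bounds hold even under the promise $\mathrm{OPT}=0$.*

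All of the impossibility results above hold for statistical rate, with any $\tau$ and $\lambda=1/(2p)$. They apply even if the output is not required to be fair.

### 4.3 Deterministic Classifiers

Here the learner may use randomness, but must output a $\{0,1\}$-valued classifier. The output need not belong to $\mathcal F$.

**Theorem 4.5 (Optimal deterministic error).** *Consider the Hamming model with $p=2$ and the promise $\mathrm{OPT}=0$.*

1. *For all $\Delta,\delta\in(0,1)$, a learner using $\mathrm{poly}(d,1/\Delta,\log(1/\delta))$ samples outputs, with probability at least $1-\delta$, a deterministic $h$ with $\mathrm{Err}_{\mathcal D}(h)\le\frac43\eta+\Delta$ and $\Omega_{\mathcal D}(h)\ge\tau-(\frac43\eta+\Delta)\tau/\lambda$.*
2. *Suppose the metric is statistical rate, $\lambda=1/4$, $\eta\le\frac3{16}(1-\tau)$, and $\mathcal F$ shatters $\mathcal X_0\times[2]$ for a set $\mathcal X_0$ of four features. If $\varepsilon<\frac43\eta$ and $\delta<\frac13$, no learner with deterministic output guarantees error $\varepsilon$ with probability $1-\delta$ for all large $N$.*

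### 4.4 An Optimization Framework and Its Converse

Fix $(a,b)$. For a pattern $s\in\{0,1\}^p$, predictions $v\in[0,1]^p$, and an observed pair $(\hat z,y)$, define
$$G(s,v;\hat z,y)=\max_{z\in[p]}\Big\{|v_z-y|-a|s_z-y|-b\,\mathbb I[z\ne\hat z]\Big\}.$$
The maximum ranges over the possible true values of the attribute. In the Nasty model we instead use
$$G(s,v;\hat z,y)=\max\big\{|v_{\hat z}-y|-a|s_{\hat z}-y|,\ 1-b\big\}.$$
Both functions are convex in $v$ and take values in $[-2,1]$.

**Definition 4.6 (Valid rule).** A *rule* $\rho$ maps each distribution $\pi$ on $\{0,1\}^p$ to a vector in $[0,1]^p$. It is *valid* if $\mathbb E_{s\sim\pi}G(s,\rho(\pi);\hat z,y)\le0$ for all $\pi,\hat z,y$.

**Definition 4.7 (Gadget).** A *gadget* consists of a random state $\omega$ with finitely many values, and distributions $P_\omega$ and $Q$ on $[p]\times\{0,1\}$ that all have the same label marginal. Writing $\mathrm{Bayes}(P)=\sum_z\min_yP(z,y)$, we set
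$$\mathrm{err}=\mathrm{Bayes}(\mathbb E P_\omega),\qquad \mathrm{opt}=\mathbb E\,\mathrm{Bayes}(P_\omega),\qquad \mathrm{cost}=\mathbb E\,\mathrm{TV}(P_\omega,Q).$$

**Theorem 4.8 (Characterization for every $p$).** *In the Hamming model with $p$ values and $a>1$, the following are equivalent: (i) $(a,b)$ is attainable; (ii) a valid rule exists; (iii) every gadget satisfies*
$$\mathrm{err}\le a\cdot\mathrm{opt}+b\cdot\mathrm{cost}. \tag{3}$$

We now describe the learner obtained from a rule $\rho$. Set $\xi=\lambda\Delta/10$. Following [5], first restrict to
$$\mathcal F_0=\Big\{f\in\mathcal F:\ \Omega_{\widehat S}(f)\ge\tau\Big(1-\frac{2\eta+\xi}\lambda\Big),\quad \min_\ell\lambda_\ell(f)\ge\lambda-\eta-\xi\text{ on }\widehat S\Big\}. \tag{4}$$
Let $\hat f$ minimize $\mathrm{Err}_{\widehat S}$ over $\mathcal F_0$, and let $\hat o=\mathrm{Err}_{\widehat S}(\hat f)$. The *candidates* are
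$$\mathcal C=\{f\in\mathcal F_0:\mathrm{Err}_{\widehat S}(f)\le\hat o+2\eta\}.$$

Set $k=\lceil3\cdot2^p/\xi^2\rceil$. A tuple $(f_1,\dots,f_k)\in\mathcal C^k$ defines the classifier $(x,z)\mapsto\rho(\pi_x)_z$, where $\pi_x$ is the empirical distribution of the patterns $f_j(x,\cdot)$. Let $\mathcal H(\mathcal C)$ be the set of these classifiers. Our program is
$$\min_{h\in\mathrm{conv}\,\mathcal H(\mathcal C)}\ \max_{f\in\mathcal C}\ \widehat G(f,h),\qquad \widehat G(f,h)=\frac1N\sum_{(x,y,\hat z)\in\widehat S}G\big(f(x,\cdot),h(x,\cdot);\hat z,y\big). \tag{MinMax}$$

### 4.5 Proof Overview

The quantity $\widehat G(f,h)$ bounds $\mathrm{Err}_S(h)-a\,\mathrm{Err}_S(f)-b\eta$ for every clean sample $S$ that could have produced $\widehat S$. A valid rule answers every distribution over candidates, so the value of (MinMax) is at most about zero. This gives accuracy. Fairness follows because the output is close to a classifier that satisfies the constraints in (4).

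Conversely, place independent copies of a gadget at many features. The adversary makes every copy look like $Q$, so the data reveal nothing about the states. It then remains to find rules and gadgets that match.

## 5 Proofs

### 5.1 Proof of Theorem 4.8

Steps 1 and 2 apply to both perturbation models.

#### Preliminaries: Generalization and Stability

Suppose a class of $[0,1]$-valued functions has at most $M$ restrictions to any $N$ points. Then, with probability $1-\delta$, all its empirical means are within $O(\sqrt{\log(2M/\delta)/N})$ of their expectations [11, Chapter 26].

By Sauer's lemma, $\mathcal F$ has at most $(Np+1)^d$ sequences of patterns on $N$ features. Hence $\mathcal H(\mathcal F)$ has at most $(Np+1)^{dk}$ restrictions. For $N=\widetilde O((dk+\log(p/\delta))/\xi^2)$, the following therefore holds with probability $1-\delta$:

> **(U)** For every $h\in\mathrm{conv}(\mathcal F\cup\mathcal H(\mathcal F))$, the values of $\mathrm{Err}(h)$, $\lambda_\ell(h)$, and $\gamma_\ell(h)$ on $S$ and on $\mathcal D$ differ by at most $\xi/4$.

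Convex combinations are covered because these quantities are affine in $h$. We condition on (U).

Next we sharpen the stability estimate of [5]. Put $\|(s,t)\|=\max\{|s|,|t|,|s-t|\}$. For two collections of statistics $(\lambda_\ell,\gamma_\ell)_\ell$ and $(\lambda'_\ell,\gamma'_\ell)_\ell$, let $r_\ell=\|(\lambda_\ell'-\lambda_\ell,\gamma'_\ell-\gamma_\ell)\|$. Their *distance* is $\max_{j\ne\ell}(r_j+r_\ell)$, which satisfies the triangle inequality.

**Lemma 5.1 (Stability).** *If $\min_\ell\lambda_\ell\ge\mu>0$ and the distance is at most $r$, then the two fairness values satisfy $\Omega'\ge\Omega\cdot(1-r/\mu)$.*

*Proof.* We may assume $r<\mu$. The ball of radius $r_\ell$ is a hexagon with vertices $\pm(r_\ell,0)$, $\pm(0,r_\ell)$, and $\pm(r_\ell,r_\ell)$. On it, the function $(\lambda_\ell+s)/(\gamma_\ell+t)$ attains its extremes at vertices. Checking these, and using $\gamma_\ell\ge\lambda_\ell\ge\mu$, gives
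$$1-r_\ell/\mu\ \le\ q_\ell'/q_\ell\ \le\ (1-r_\ell/\mu)^{-1}.$$
Hence $q'_j/q'_\ell\ge(q_j/q_\ell)(1-(r_j+r_\ell)/\mu)$ for all $j\ne\ell$. ∎

A sample contributes to the statistics of its own group $1/N$ times a point of the triangle with vertices $(0,0),(0,1),(1,1)$. This triangle has diameter $1$ in our norm. Consequently:

- passing between $S$ and $\widehat S$ moves the statistics of a classifier by distance at most $2\eta$, and each $\lambda_\ell$ by at most $\eta$;
- replacing $g$ by $h$ on a fixed distribution moves them by at most $\mathbb E|h-g|$.

Under (U), passing between $S$ and $\mathcal D$ moves them by at most $\xi$. Together with Lemma 5.1, this shows that $f^\star\in\mathcal F_0$.

Now suppose $\eta<\lambda/4$. Let $g$ be any randomized classifier satisfying the two constraints in (4), and let $h$ be covered by (U), with $\mathbb E_{\widehat S}|h-g|\le T$. Apply Lemma 5.1 with $\mu=\lambda-\eta-\xi$ and $r=T+2\eta+\xi$. This gives
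$$\Omega_{\mathcal D}(h)\ge\tau\Big(1-\frac{4\eta+T+2\xi}{\lambda-\eta-\xi}\Big). \tag{5}$$
When $\eta\ge\lambda/4$, the fairness guarantees in Lemma 5.3 and in (2) are vacuous, so (5) suffices.

#### Step 1: The Value of the Program

**Lemma 5.2.** *If $\rho$ is valid, then for any $\xi>0$, any perturbed sample, and any nonempty $\mathcal C\subseteq\mathcal F$, the value of (MinMax) is at most $\xi$. If an $\eta_0$-fraction of the samples was changed, a solution $h$ satisfies, for all $f\in\mathcal C$,*
$$\mathrm{Err}_S(h)\le a\,\mathrm{Err}_S(f)+b\eta_0+\xi\qquad\text{and}\qquad \mathrm{Err}_{\widehat S}(h)\le a\,\mathrm{Err}_{\widehat S}(f)+\xi. \tag{6}$$

*Proof.* Identify classifiers that have the same patterns on the observed features. Then $\widehat G$ defines a finite game on $\mathcal C\times\mathcal H(\mathcal C)$.

Fix a distribution over $\mathcal C$, and let $\pi_x^*$ be the law of its pattern at $x$. Draw $f_1,\dots,f_k$ independently from it, and let $\pi_x$ be their empirical pattern distribution. By Cauchy–Schwarz,
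$$\mathbb E\,\mathrm{TV}(\pi_x,\pi_x^*)\le\tfrac12\sum_s\sqrt{\pi^*_x(s)/k}\le\tfrac12\sqrt{2^p/k}\le\xi/3 .$$
Since $\rho$ is valid at $\pi_x$ and $G\in[-2,1]$,
$$\mathbb E_{s\sim\pi_x^*}G(s,\rho(\pi_x);\hat z,y)\le3\,\mathrm{TV}(\pi_x,\pi_x^*).$$
So some tuple has expected payoff at most $\xi$ against the fixed distribution. By the minimax theorem, some mixture of tuples has expected payoff at most $\xi$ against every $f$. As $G$ is convex in $v$, the same holds for the averaged classifier.

In either model, the term of $\widehat G(f,h)$ coming from a clean sample $(x,y,z)$ is at least
$$|h(x,z)-y|-a|f(x,z)-y|-b\,\mathbb I[\text{the sample was changed}].$$
This gives the first inequality in (6). The second follows from $G\ge|v_{\hat z}-y|-a|s_{\hat z}-y|$. ∎

#### Step 2: Accuracy and Fairness of the Learner

Some candidate has error at most $\mathrm{Err}_S(f^\star)$ on $S$. Indeed, if $f^\star\notin\mathcal C$, then $\mathrm{Err}_S(f^\star)>\hat o+\eta\ge\mathrm{Err}_S(\hat f)$. Hence the solution of (MinMax) satisfies
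$$\mathrm{Err}_S(h)\le a\,\mathrm{Err}_S(f^\star)+b\eta+\xi. \tag{7}$$
By (U), this implies the accuracy guarantee in Definition 3.2.

**Lemma 5.3 (Rules give learners).** *If $b=2$, or if $a>1$ and a valid rule exists, then $(a,b)$ is attainable.*

*Proof.* If $b=2$ or $(a-1)(\hat o-\eta)\ge(2-b)\eta$, output $\hat f$. We have $\mathrm{Err}_S(\hat f)\le\mathrm{Err}_S(f^\star)+2\eta$ and $\mathrm{Err}_S(f^\star)\ge\hat o-\eta$, so $\hat f$ satisfies (7). Fairness follows from (5) with $T=0$.

Otherwise $\hat o<2\eta/(a-1)$, and we output the solution $h$ of (MinMax). It satisfies (7). By (6),
$$\mathbb E_{\widehat S}|h-\hat f|\le\mathrm{Err}_{\widehat S}(h)+\hat o\le3\hat o+\xi .$$
Now (5), with $g=\hat f$, gives $\Omega_{\mathcal D}(h)\ge\tau-\frac{20\eta}{(a-1)\lambda}-\Delta$. ∎

#### Step 3: Gadgets Give Impossibility Results

**Lemma 5.4.** *Fix a gadget, $\kappa\in(0,1]$, $\zeta>0$, an integer $n\ge\zeta^{-2}$, and $\eta\ge\kappa\cdot\mathrm{cost}+2\zeta$. Suppose $\mathcal F$ shatters $\mathcal X_0\times[p]$, where $|\mathcal X_0|=2pn+2$. For every learner and every $N$, there are a distribution $\mathcal D$ and a Hamming adversary such that:*

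1. *Assumption 1 holds for statistical rate, with any $\tau$ and $\lambda=1/(2p)$;*
2. *$\mathrm{OPT}\le\kappa\cdot\mathrm{opt}+\zeta$, and $\mathrm{OPT}=0$ if $\mathrm{opt}=0$;*
3. *the output has error below $\kappa\cdot\mathrm{err}-\zeta$ with probability at most $2e^{-2n\zeta^2}+e^{-2N\zeta^2}$.*

*In particular, every attainable pair satisfies (3).*

*Proof.* Draw independent states $\omega_1,\dots,\omega_n$ and define $\mathcal D$ as follows.

- With probability $\kappa$, draw $X=(i,j,c)$ uniformly from $[n]\times[p]\times\{0,1\}$. Then draw $(z,y)\sim P_{\omega_i}$, and set $Z=z+j\bmod p$ and $Y=y\oplus c$.
- Otherwise, draw $Y$ and $Z$ uniformly and independently. Let $X$ be one of the two remaining features, according to $Y$.

Choose a Bayes classifier for each $P_\omega$ and transport it along the shifts $j$ and flips $c$. Predicting correctly on the last two features gives a Bayes classifier for $\mathcal D$, which is realized in $\mathcal F$. Each group has mass $1/p$, and this classifier accepts mass $1/(2p)$ from each. This proves the first claim.

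Call the states *typical* if the averages of $\mathrm{Bayes}(P_{\omega_i})$ and $\mathrm{TV}(P_{\omega_i},Q)$ exceed their means by at most $\zeta$. By Hoeffding's inequality, this has probability at least $1-2e^{-2}>1/2$. Typical states satisfy the second claim.

Couple $P_{\omega_i}$ with $Q$ maximally, conditionally on each label. The coupling keeps $y$ and changes $z$ with probability $\mathrm{TV}(P_{\omega_i},Q)$. The adversary applies it independently to each sample from a gadget, and makes no changes if this would exceed its budget. For typical states, the budget is exceeded with probability at most $e^{-2N\zeta^2}$.

Consider the experiment in which the budget is ignored. There the perturbed sample, and hence the output $h$, is independent of the states. For fixed $h$, we have $\mathrm{Err}_{\mathcal D}(h)\ge\frac\kappa n\sum_iL_i$, where $L_i\in[0,1]$ is the conditional error on block $i$. The $L_i$ are independent and have mean at least $\mathrm{err}$. Thus the error is below $\kappa\cdot\mathrm{err}-\zeta$ with probability at most $e^{-2n\zeta^2}$. Some typical choice of states makes this probability at most twice as large, which proves the third claim.

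Finally, take $\kappa=1/2$ and $\eta=\kappa\cdot\mathrm{cost}+2\zeta$, with $n$ and $N$ large. Letting $\zeta,\Delta\to0$ in Definition 3.2 gives (3). ∎

#### Step 4: Duality

It remains to prove that (iii) implies (ii). Suppose no valid rule exists. Then there is a $\pi$ such that, for every $v\in[0,1]^p$, some $\hat z$, $y$, and map $\phi:\{0,1\}^p\to[p]$ satisfy
$$\mathbb E_{s\sim\pi}\Big[|v_{\phi(s)}-y|-a|s_{\phi(s)}-y|-b\,\mathbb I[\phi(s)\ne\hat z]\Big]>0.$$
The left side is affine in $v$. By compactness and the minimax theorem, one distribution over triples $(\hat z,y,\phi)$ makes its expectation positive for all $v$.

Take $s\sim\pi$ as the state. Let $Q$ be the law of $(\hat z,y)$ and $P_s$ the law of $(\phi(s),y)$. The minimum over $v$ of the expected first term is $\mathrm{err}$. The two subtracted terms have expectations at least $a\cdot\mathrm{opt}$ and $b\cdot\mathrm{cost}$. So this gadget violates (3). ∎

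### 5.2 Proofs of Theorem 4.1 and Corollary 4.2

Both directions are governed by the quadratic
$$R(u)=2au^2-(3a-b-1)u+(a-1).$$
Its discriminant is $(a+b+1)^2-8ab$. Hence (1) holds if and only if $R\ge0$ on $\mathbb R$.

#### Step 1: A Valid Rule

Assume (1). Given $\pi$, let $\alpha\ge\beta$ be the probabilities of the two nonconstant patterns. By symmetry, suppose $\alpha=\pi(1,0)$. Define
$$t=\frac{\beta\,(\alpha-\beta+1-b)_+}{1-2\beta},\qquad \rho(\pi)=\big(\pi(1,1)+\alpha+t,\ \ \pi(1,1)+\beta-t\big), \tag{8}$$
with $t=0$ if $\beta=1/2$. That is, we move weight $t$ from the less likely nonconstant pattern to the more likely one, and then average. Since $\alpha-\beta\le1-2\beta$,
$$0\le t\le(2-b)\beta. \tag{9}$$
In particular, $v=\rho(\pi)$ lies in $[0,1]^2$.

Fix $(\hat z,y)$ and let $z'$ be the other attribute value. Put $e=|v_{\hat z}-y|$ and $e'=|v_{z'}-y|$. As $b\ge1$, the value of $G$ is

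- $e$, if $s_{\hat z}=y$;
- $e-a$, if both coordinates of $s$ differ from $y$;
- $\max\{e-a,\,e'-b\}$, if $s_{\hat z}\ne y=s_{z'}$.

Let $c$ and $r$ be the probabilities of the last two cases. Then $\mathbb E G\le0$ is equivalent to
$$e\le a(c+r)\qquad\text{and}\qquad e+r(e'-e)\le ac+br. \tag{10}$$
Write $D=\alpha-\beta+2t\ge0$.

**(Case A) The observation agrees with the pattern $(1,0)$.** Here $r=\beta$, $e=c+\beta-t$, and $e'-e=D$. The first inequality in (10) holds because $a\ge1$. For the second, it suffices that $t\ge\beta(D+1-b)$. This rearranges to $t(1-2\beta)\ge\beta(\alpha-\beta+1-b)$, which holds by (8), with equality when $t>0$.

**(Case B) The observation agrees with the pattern $(0,1)$.** Here $r=\alpha$, $e=c+\alpha+t$, and $e'-e=-D$. It suffices to show $t\le(a-1)\alpha$ and $t\le\alpha D$, and we may assume $t>0$. The equality in Case A gives $t=\beta(D+1-b)\le\alpha D$. Using $\alpha\le1-\beta$,
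$$\frac t\alpha=\frac\beta{1-2\beta}\Big(1-\frac{\beta+b-1}\alpha\Big)\le\frac{\beta(2-b-2\beta)}{(1-\beta)(1-2\beta)}=a-1-\frac{R(\beta)}{(1-\beta)(1-2\beta)}\le a-1 .$$

So the rule is valid. Since (1) forces $b=2$ when $a=1$, Lemma 5.3 shows that $(a,b)$ is attainable. The sample bound is the one for (U).

#### Step 2: A Matching Gadget

Say that $(z,y)$ has *type $+$* if it is $(1,1)$ or $(2,0)$, and *type $-$* otherwise. Changing $z$ switches the type.

Fix $u\in(0,1/2]$. In all distributions of the gadget, the label is uniform and independent of the type. Under $Q$, the type is $+$ with probability $\frac1{2(1-u)}$. With probability $1-u$, let $P_\omega=Q$. With probability $u$, let $P_\omega$ have only type $-$. Then $\mathbb EP_\omega$ is uniform, and
$$\mathrm{err}=\frac12,\qquad\mathrm{opt}=\frac{1-2u}2,\qquad\mathrm{cost}=\frac u{2(1-u)}. \tag{11}$$
It follows that
$$a\cdot\mathrm{opt}+b\cdot\mathrm{cost}-\mathrm{err}=\frac{R(u)}{2(1-u)}.$$
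If (1) fails, then $R$ is negative at $u=(3a-b-1)/(4a)$. This point lies in $(0,1/2]$, because $(a,b)\in[1,2]^2\setminus\{(1,2)\}$. By Lemma 5.4, the pair is not attainable.

#### Step 3: The Fairness Guarantee for Linear Metrics

The boundary of (1) in $[1,2]^2$ is the arc
$$a(u)=\frac1{1-2u^2},\qquad b(u)=\frac{2(1-u)^2}{1-2u^2},\qquad u\in[0,1/2].$$
Every pair satisfying (1) is coordinatewise at least a point of this arc. So assume $(a,b)=(a(u_0),b(u_0))$. For any $o\ge0$,
$$\frac{d}{du}\big(a(u)\,o+b(u)\,\eta\big)=\frac{4\big(uo-(1-u)(1-2u)\eta\big)}{(1-2u^2)^2}. \tag{12}$$

Let $o_1=(\hat o-\eta)_+$, so that $o_1\le\mathrm{Err}_S(f^\star)$. The function $(1-u)(1-2u)/u$ decreases from $\infty$ to $0$ on $(0,1/2]$. Let $u_1$ be the point where it equals $o_1/\eta$, and let $\bar u=\min\{u_0,u_1\}$.

Output the solution $h$ of (MinMax) for the pair $(a(\bar u),b(\bar u))$ and its rule (8). Since $\hat o$ takes at most $N+1$ values, a union bound gives (U) for every rule that might be used.

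For $o=\mathrm{Err}_S(f^\star)$, the derivative (12) is nonnegative on $[u_1,1/2]$. Therefore (7) for $\bar u$ implies (7) for $u_0$, and the accuracy guarantee holds.

For fairness, recall that $h$ is a mixture of classifiers indexed by tuples in $\mathcal C^k$. Replace each of them by the plain average of its tuple, and call the result $g$. The metric is linear, so the constraints in (4) are linear in the classifier, and $g$ satisfies them.

At any observed sample, at least a $\beta$-fraction of a tuple errs, because one of the two nonconstant patterns is wrong there. Also, $b(u)$ is decreasing, and $\hat o+2\eta\le o_1+3\eta=\eta(1+2u_1^2)/u_1$. By (9),
$$\mathbb E_{\widehat S}|h-g|\le(2-b(\bar u))(\hat o+2\eta)\le\frac{2(2-3u_1)(1+2u_1^2)}{1-2u_1^2}\,\eta\le4\eta .$$
The last step is equivalent to $6u_1^2-8u_1+3\ge0$, which always holds. Substituting $T=4\eta$ and $\xi=\lambda\Delta/10$ in (5) proves (2). ∎

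#### Proof of Corollary 4.2

Choose $u\in(0,1/2]$ with $uo=(1-u)(1-2u)\eta$, and let $E=\eta(1-u)/u$. Then $E\ge\max\{o,\eta\}$ and $(E-o)(E-\eta)=2o\eta$, so $E=E(o,\eta)$. Moreover $a(u)o+b(u)\eta=E$, so Theorem 4.1 gives the upper bound.

For the lower bound, multiplying (11) by $2E\le1$ gives the triple $(E,o,\eta)$. Apply Lemma 5.4 with any $\kappa<2E$ and sufficiently small $\zeta$. The promise on $\mathrm{OPT}$ and the budget $\eta$ are then respected, and $\kappa/2-\zeta$ can be made arbitrarily close to $E$. ∎

### 5.3 Proof of Theorem 4.4

That $b_2=1$ follows from Theorem 4.1 and the gadget (11) with $u=1/2$.

#### Step 1: A Valid Rule

Let $a=2$ and $b=1+c$, where $c=\frac{p+3}{2p+8}$. Given $\pi$, let $m_z$ be a most likely value of $s_z$, and let $w_z=\Pr[s_z\ne m_z]\le1/2$. Define
$$\sigma(s)=c\cdot\min\{w_z:s_z\ne m_z\},$$
where an empty minimum equals $1/2$.

Let $r_z$ be the probability that $z$ attains this minimum, with ties broken in a fixed way. Let $r_0$ be the probability that the minimum is empty. Since $r_z\le w_z$ and the $r$'s sum to $1$, Cauchy–Schwarz gives
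$$\Sigma:=\mathbb E\sigma\ge c\Big(\frac{r_0^2}2+\sum_{z\in[p]}r_z^2\Big)\ge\frac c{p+2}.$$

Put $A_z=\mathbb E[\sigma\,\mathbb I[s_z\ne m_z]]$ and $B_z=\Sigma-A_z$. At $z$, the rule predicts $1-m_z$ with probability
$$g_z=\max\Big\{cw_z,\ 1-\frac{c(1-w_z)+B_z}{w_z}\Big\},$$
with $g_z=0$ if $w_z=0$. Then $cw_z\le g_z\le1-c/2$. It follows that $|v_z-s_z|\le1-\sigma(s)$ for all $s$ and $z$.

Consider an observation $(z,y)$. If $s_z=y$, then $G=|v_z-y|$. If $s_z\ne y$, then $G\le\max\{-1,\,1-\sigma(s)-b\}=-c-\sigma(s)$. Hence the rule is valid provided that
$$(1-w_z)g_z\le cw_z+A_z\qquad\text{and}\qquad w_z(1-g_z)\le c(1-w_z)+B_z .$$

Both hold when $w_z=0$, and the second always holds by the choice of $g_z$. The first is clear if $g_z=cw_z$. In the remaining case it follows from the next estimate, in which $x=w_z/(1-w_z)\le1$:
$$\frac{cw_z+A_z}{1-w_z}+\frac{c(1-w_z)+B_z}{w_z}\ \ge\ cx+\frac cx+\Sigma(1+x)\ \ge\ 2\sqrt{c(c+\Sigma)}+\Sigma\ \ge\ c\Big(2+\frac2{p+3}\Big)=1.$$
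Here we used $\sqrt{1+\frac1{p+2}}\ge1+\frac1{2(p+3)}$. Lemma 5.3 now gives the upper bound on $b_p$.

#### Step 2: Gadgets

Inequality (3) is homogeneous, so from now on we give unnormalized masses. Unused attribute values have mass zero.

For large $p$, let $J=\lceil\sqrt p\,\rceil$ and $K=\lfloor(p-1)/2\rfloor-J$. Choose one *central* value and disjoint sets $U_0,U_1,V_0,V_1$ of other values, with $|U_y|=K$ and $|V_y|=J$. Define $\beta,\beta'>0$ by
$$(2K-1)\beta=1+\beta',\qquad(2J-1)\beta'=\beta. \tag{13}$$
Under $Q$, the center has mass $1$ of each label. Each value in $U_y$ has mass $\beta$ of label $1-y$, and each value in $V_y$ has mass $\beta'$ of label $y$.

The state is a uniform triple $(y,i,j)$ with $i\in U_y$ and $j\in V_y$. To obtain $P_\omega$ from $Q$, move the label-$y$ mass of the center and of $j$ to $i$, and move the label-$(1-y)$ mass of $i$ to $j$. Each value then carries at most one label, so $\mathrm{opt}=0$. Also, $\mathrm{cost}=1+\beta+\beta'$.

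By (13), the two labels have equal mass at every value under $\mathbb EP_\omega$. This common mass is $1/2$ at the center, $(1+\beta')/(2K)$ at each value of $U_y$, and $\beta/(2J)$ at each value of $V_y$. Thus $\mathrm{err}=\frac12+\mathrm{cost}$. Since $\beta+\beta'=1/p+O(p^{-3/2})$, inequality (3) forces
$$b\ge1+\frac1{2(1+\beta+\beta')}=\frac32-\frac1{2p}-O(p^{-3/2}).$$

For the bound $15/14$, use a center and two values $z_0,z_1$. Under $Q$, the center has mass $4$ of each label, and $z_y$ has mass $1$ of label $1-y$. Draw $y$ uniformly.

- With probability $2/3$, move the center's label-$y$ mass to $z_y$, and the original mass of $z_y$ to the center.
- Otherwise, move the center's label-$y$ mass to $z_{1-y}$.

Then $\mathrm{opt}=0$ and $\mathrm{cost}=14/3$. Under $\mathbb EP_\omega$, each label has mass $7/3$ at the center and $4/3$ at each $z_y$. So $\mathrm{err}=5$, and $b\ge15/14$. ∎

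### 5.4 Proof of Theorem 4.3

**The first statement implies the other two.** A Hamming adversary is also a Nasty one, so it suffices to give a valid rule for the Nasty model. Note that $a=1$ forces $b=2$.

Fix a coordinate $z$, and let $w\le1/2$ be the probability of the less likely value of $s_z$. Predict that value with probability
$$g=\min\Big\{w,\ \frac{(b-1)w}{1-w}\Big\}.$$
If the observed label is the more likely value, then
$$\mathbb EG=\max\{g-aw,\ (1-w)g-(b-1)w\}\le0.$$
Otherwise,
$$\mathbb EG=\max\{1-g-a(1-w),\ \ w(1-g)-(b-1)(1-w)\}.$$
If $g=w$, both terms are nonpositive, because $a\ge1$ and $w\le\frac12\le b-1$. If $g<w$, the two terms are
$$b-\frac{b-1}{1-w}-a(1-w)\le b-2\sqrt{a(b-1)}\le0$$
and
$$w\Big(1-(b-1)\Big(\frac w{1-w}+\frac{1-w}w\Big)\Big)\le w(3-2b)\le0 .$$
So the rule is valid, and Lemma 5.3 applies.

**The third statement implies the first.** The gadgets of Section 5.3 have $\mathrm{opt}=0$, and they force $b\ge3/2$ as $p\to\infty$.

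For the other inequality, fix $w\in(0,1)$. Under $Q$, a central value has mass $1$ of label $1$ and mass $w$ of label $0$. Every other value has mass $(1-w)/(p-1)$ of label $0$. With probability $w$, let $P_\omega=Q$. Otherwise, move the center's label-$1$ mass to a uniformly random other value. Then
$$\mathrm{err}=1,\qquad\mathrm{opt}=w^2+\frac{(1-w)^2}{p-1},\qquad\mathrm{cost}=1-w.$$
Letting $p\to\infty$ in (3) gives $aw^2+b(1-w)\ge1$, which extends to $w=1$ by continuity. At $w=b/(2a)\le1$, this reads $b^2\le4a(b-1)$.

**The second statement implies the first.** Take a gadget with any number of values. In the construction of Lemma 5.4, make its attribute part of the feature, and append an independent uniform protected attribute in $[p]$. Let $\mathcal F$ contain all classifiers on this finite domain. A Nasty adversary can make the same changes as before, and the rest of that proof applies as written. Hence (3) holds for all gadgets, and the previous argument applies. ∎

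### 5.5 Proof of Theorem 4.5

We use the types $+$ and $-$ of Section 5.2. If $f^\star(x,\cdot)$ is nonconstant, all clean samples at $x$ have the same type. A prediction at $x$ that ignores $Z$ can then keep its error to half the mass of $x$, whichever type is true. It therefore acts like a fair coin, even though it is deterministic.

#### Step 1: The Learner

Set $\xi=\Delta/3$ and $K=\lceil\xi^{-2}\ln(2/\delta)\rceil$. Identify $\mathcal X$ with a Borel subset of $\mathbb R$. Using sample quantiles, choose a set $W$ of at most $K$ observed features so that each interval of $\mathbb R\setminus W$ contains at most $N/K$ samples. All masses below are fractions of $N$.

Apply Lemma 5.2 to the samples with features outside $W$, using $\mathcal C=\mathcal F$, the pair $(2,1)$, and the rule (8). Since $f^\star$ makes no errors on $S$, we obtain a randomized classifier whose error on these samples is at most their perturbed mass plus $\xi$. We now overwrite it on $W$.

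If only one label occurs at $x\in W$, predict that label. Otherwise call $x$ *mixed*; then $f^\star(x,\cdot)$ is nonconstant. Let $w_x$ be the mass of $x$, and let $\theta_x\le w_x/2$ be the mass of its rarer type in $\widehat S$. The perturbed mass $c_x$ at $x$ equals $\theta_x$ if the commoner type is the true one, and $w_x-\theta_x$ otherwise. There are two natural predictions:

- *Follow* the commoner type. The error is $0$ in the first case and $w_x$ in the second.
- *Ignore* $Z$ and predict the commoner label. The error is at most $w_x/2$.

Strategy 1 follows when $\theta_x\le w_x/4$ and ignores otherwise. Strategy 2 always follows. Checking the two values of $c_x$ shows that the error of Strategy $j$ at $x$ is at most $e_j(x)+j(c_x-\theta_x)$, where
$$e_1(x)=\min\{2\theta_x,\,w_x/2\},\qquad e_2(x)=(4\theta_x-w_x)_+ .$$
The total perturbed mass is at most $\eta$. So Strategy $j$ has error at most $M_j+\xi$ on $S$, where
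$$M_j=j\eta+\sum_{x\text{ mixed}}\big(e_j(x)-j\theta_x\big).$$
Since $2e_1(x)+e_2(x)=4\theta_x$, we have $2M_1+M_2=4\eta$. The learner computes $M_1$ and $M_2$ from $\widehat S$ and uses the strategy with the smaller value. The resulting classifier $h_1$ satisfies $\mathrm{Err}_S(h_1)\le\frac43\eta+\xi$.

Overwriting at most $K$ features multiplies the number of restrictions of $\mathcal H(\mathcal F)$ by at most $(4N+1)^K$, and $h_1$ is a convex combination of such overwritten classifiers. Apply uniform convergence to this class and to intervals. For polynomially large $N$, with probability $1-\delta/2$, we have $\mathrm{Err}_{\mathcal D}(h_1)\le\frac43\eta+2\xi$, and each interval of $\mathbb R\setminus W$ has probability at most $2/K$.

Finally we round, in the spirit of [7]. Draw an independent uniform threshold for each interval, and predict $1$ where $h_1$ exceeds it. This preserves the expected error. By Hoeffding's inequality, the error grows by more than $\xi$ with probability at most $e^{-K\xi^2}\le\delta/2$.

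The output $h$ has $\mathbb E_{\mathcal D}|h-f^\star|=\mathrm{Err}_{\mathcal D}(h)$, so Lemma 5.1 gives the fairness guarantee.

#### Step 2: The Lower Bound

Choose $\eta'<\eta$ with $\frac43\eta'>\varepsilon$. Give features $x_1,x_2,x_3$ masses $\frac43\eta',\frac23\eta',\frac23\eta'$ and uniform labels. Put the remaining mass on a fourth feature, with label $1$ and uniform $Z$. For $i\in[3]$, let $\mathcal D_i$ have type $-$ at $x_i$ and type $+$ at the other two.

Each $\mathcal D_i$ has a perfect classifier in $\mathcal F$. Each group has mass $1/2$, of which this classifier accepts at least $\frac12(1-\frac83\eta')\ge\frac14$. Its statistical rate is at least $1-\frac83\eta'\ge\tau$. So $\mathrm{OPT}=0$ and Assumption 1 holds.

Let $\mathcal Q$ have type $+$ at $x_2$ and $x_3$. At $x_1$, let it have type $-$ with probability $1/4$, independently of the label. Each $\mathcal D_i$ becomes $\mathcal Q$ after changing $Z$ on mass exactly $\eta'$. As in Lemma 5.4, the adversary can therefore present independent samples from $\mathcal Q$, except with probability $o(1)$ as $N\to\infty$.

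Every deterministic $h$ has error at least $\frac43\eta'$ under some $\mathcal D_i$:

- **(Case A) $h(x_1,\cdot)$ is nonconstant.** Then $h$ errs on all of $x_1$ under $\mathcal D_1$ or $\mathcal D_2$.
- **(Case B) $h(x_1,\cdot)$ is constant, but $h(x_i,\cdot)$ is not, for some $i\in\{2,3\}$.** Then $h$ errs on half of $x_1$, and on all of $x_i$ under $\mathcal D_i$ or $\mathcal D_1$.
- **(Case C) All three are constant.** Then $h$ errs on half of each of the three features.

Hence, under some $\mathcal D_i$, the learner's error exceeds $\varepsilon$ with probability at least $\frac13-o(1)$. ∎

## 6 Limitations and Conclusion

Confining the adversary to the protected attribute does improve the best possible accuracy. The improvement is largest for a binary attribute, where we determine it exactly, and it vanishes as the number of groups grows.

Our results are information-theoretic, and we do not give an efficient algorithm for (MinMax). The learners are improper and, outside Theorem 4.5, output randomized classifiers, which some applications may not permit. The gain over $\mathrm{OPT}+2\eta$ is substantial when $\mathrm{OPT}=O(\eta)$, but only about $2\eta^2/\mathrm{OPT}$ when $\eta\ll\mathrm{OPT}$.

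For metrics that are not linear, our fairness constant grows as $a\to1$, and we do not know whether this is necessary. Theorem 4.8 characterizes the attainable region for each $p\ge3$, but we have no closed form for it. The optimal error of deterministic classifiers remains open when $p\ge3$ or $\mathrm{OPT}>0$.
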